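\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\bgt}{\mathbf{c}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\mst}{\mathrm{mst}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Build}{\textsf{Build}}
\newcommand{\Grow}{\textsf{Grow}}

\title{Submodular Maximization under Routing Constraints\\
with a Ratio Independent of the Number of Items}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many data-collection tasks maximize a nonmonotone submodular function subject to a budget on a tour or a multicast tree. The best known ratio is logarithmic in the number of items, even for monotone objectives. In this paper, we show that the loss can be bounded without reference to the number of items. Let $\Lambda$ be the cost of serving all items divided by the budget. In every metric, we give a randomized polynomial-time $[\Omega(\theta/\log^2\Lambda),1+\theta]$-bicriterion approximation, whereas splitting a full tour loses a factor linear in $\Lambda$. We also prove that polynomially many value queries cannot beat $O(1/\log(\Lambda/\theta))$, so both the dependence on $\Lambda$ and the over-budget are necessary. The main tool is a new embedding of any metric into random trees. It increases the expected cost of each Steiner tree by a factor $O(\log(1/\varepsilon))$, plus $\varepsilon$ times the weight of a minimum spanning tree, and this factor is optimal. Finally, we apply the construction to Group Steiner Tree in general graphs. For $m$ groups of size at most $\gamma$, it gives an approximation ratio and an integrality gap of $O(\log^2\gamma\log m)$.
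\end{abstract}

\section{Introduction}

A robot that collects measurements, or a user who sends a task to remote processors, has to choose an informative set of sites and pay for a route through them. Mutual information and diversity are submodular but not monotone, and the cost of the best route is NP-hard to compute. Zhang, Li, Wu and Sun~\cite{ZLWS} formulated this problem and sought a constant-factor approximation with a small over-budget. Their guarantee is stated in terms of an independence parameter $k$, which they expect to be constant in practice but which can be almost as large as the number $n$ of items.

A constant factor for all instances is ruled out by the hardness of Group Steiner Tree~\cite{HK}. For monotone objectives, Belgi and Nutov~\cite{BN} recently achieved a loss of $O(\log n)$ in polynomial time. This bound still deteriorates when a fixed road network is sampled more finely. We ask whether that deterioration is real, and measure an instance by
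\[
\Lambda=\frac{\text{cost of a route through all items}}{\text{budget}}.
\]
Up to a constant factor, $\Lambda$ bounds the number of robots, each with twice the budget, needed to visit everything. It is at most $n$, and it stays bounded as sites are added to a fixed network if visits are free. Cutting a full tour into feasible parts loses a factor of order $\Lambda$. We know of no better general bound in terms of $\Lambda$ alone.

We reduce this loss to $O(\log^2\Lambda)$ in every metric and for every nonnegative submodular objective, with any fixed over-budget (Theorem~\ref{thm:main}). A loss of $\Omega(\log\Lambda)$ is unavoidable, and without over-budget no function of $\Lambda$ suffices (Theorem~\ref{thm:lower}). Thus, for a fixed over-budget, an upper bound on $\Lambda$ buys a constant factor, and that factor is polylogarithmic in the bound. We do not determine whether the right exponent is one or two.

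The main obstacle is that the usual embeddings into trees already lose a factor $\log n$. We construct a random tree in which, for every set $S$,
\[
\E[\text{cost of connecting }S]\le
O\bigl(\log\tfrac1\varepsilon\bigr)\cdot\mst(S)+\varepsilon\cdot\mst(\text{all points})
\]
(Theorem~\ref{thm:embed}). The tree consists of only $O(\log(1/\varepsilon))$ layers of paths, so a simple greedy algorithm performs well on it. The same construction replaces $\log n$ by the logarithm of the group size in the classical bound for Group Steiner Tree (Corollary~\ref{cor:gst}).

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} states the problem. Section~\ref{sec:algo} presents the algorithm, its analysis and the lower bound. Section~\ref{sec:apps} gives two applications, and Section~\ref{sec:concl} concludes.

\section{Related Work}\label{sec:related}

Table~\ref{tab:ratios} lists the closest results.

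\begin{table}[t]
\centering\small
\caption{Submodular maximization under a routing budget}\label{tab:ratios}
\begin{tabular}{lllll}\toprule
paper & objective & ratio & budget factor & time\\\midrule
\cite{CP} (2005) & monotone & $\Omega(1/\log n)$ & $1$ & quasi-polynomial\\
\cite{GN} (2020) & monotone & $\Omega(\log\log n/\log n)$ & $1$ & quasi-polynomial\\
\cite{ZLWS} (2022) & nonmonotone & about $1/4k$, as stated there & $1+\theta$ & polynomial\\
\cite{BN} (2026) & monotone & $\Omega(1/\log n)$ & $1$ & polynomial\\
tour splitting & nonmonotone & $\Omega(\theta/\Lambda)$ & $1+\theta$ & polynomial\\
this paper & nonmonotone & $\Omega(\theta/\log^2\Lambda)$ & $1+\theta$ & polynomial\\\bottomrule
\end{tabular}
\end{table}

\subsection{Submodular Maximization with Routes}

\textbf{Monotone objectives}. Recursive greedy algorithms lose a logarithmic factor in quasi-polynomial time, for walks~\cite{CP} and for trees~\cite{GN}. Polynomial-time algorithms for undirected graphs traditionally passed through tree embeddings~\cite{CZ,CEK}. After progress in~\cite{RZ,Roh,HY}, Belgi and Nutov~\cite{BN} obtained in polynomial time a loss logarithmic in the number of vertices of an optimal walk, even in directed graphs. That number can be of order $n$ when $\Lambda$ is constant. For fixed $\theta$, our loss is below $\log n$ when $\log\Lambda=o(\sqrt{\log n})$.

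\textbf{Nonmonotone objectives}. Zhang et al.~\cite{ZLWS} use an iterated greedy algorithm. We handle nonmonotonicity by the known device of discarding each chosen item at random~\cite{BFNS,FHK}.

\subsection{Tree Embeddings and Network Design}

\textbf{Embeddings}. Every metric embeds into random trees with distortion $O(\log n)$~\cite{FRT}. Embeddings with scaling distortion achieve $O(\log(1/\varepsilon))$ for all but an $\varepsilon$ fraction of the pairs~\cite{ABN}. The exceptions are typically the close pairs, which are the ones a short route uses. Our guarantee holds for every set.

\textbf{Group Steiner Tree}. For $m$ groups of size at most $\gamma$, the cut relaxation has gap $O(\log\gamma\log m)$ on trees~\cite{GKR}, and hence $O(\log n\log\gamma\log m)$ on graphs. It also has gap $O(\gamma)$~\cite{Sla}. Hajiaghayi and Yun~\cite{HY} give an $O(\log n\log m)$-approximation relative to the integral optimum. Belgi and Nutov~\cite{BN} improve this to $O(\log\min\{n,m\}\log m)$, and point out that their result does not give $O(\log\gamma\log m)$. We come within a factor $\log\gamma$ of that bound.

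\textbf{Borrowed tools}. We use filtering~\cite{STA}, moats~\cite{GW}, and the random partitions of~\cite{CKR,FRT}. Grouping fractional values by powers of two to reduce the height of a tree is from~\cite{GKR}. Obtaining a distribution over trees by repeated reweighting is from~\cite{CCGGP}. Our lower bound combines the tree instances of~\cite{HKKSW} with hidden partitions as in~\cite{FMV}. The new step is to make a route pay only at those distance scales where its chance of meeting a ball changes.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

Logarithms are binary unless written $\ln$. In asymptotic bounds they are taken to be at least one.

\subsection{Submodular Functions}

Let $f:2^\Omega\to\mathbb{R}_{\ge0}$ be submodular and given by a value oracle, with $|\Omega|=n$. Write $f(A\mid X)=f(A\cup X)-f(X)$. Such a function is subadditive. We use the following fact~\cite[Lemma 2.2]{BFNS}: if $O$ is fixed and a random set $Z$ contains each item with probability at most $1/2$, then
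\begin{equation}\label{eq:sample}
\E f(O\cup Z)\ge f(O)/2 .
\end{equation}

\subsection{Routing-based Cost Function}

The items and a depot $o$ are vertices of an undirected weighted graph, and item $v$ has a visiting cost $c_v\ge0$. The cost $\rho(S)$ is $\sum_{v\in S}c_v$ plus the least length of a route through $S\cup\{o\}$. A route is a closed walk in the \emph{tour model} and a tree in the \emph{tree model}.

Move each item $v$ to the end of a new pendant edge, of length $c_v/2$ for tours and $c_v$ for trees. This absorbs the visiting costs. Let $d$ be the resulting metric on $V=\Omega\cup\{o\}$, and let $\mst(S)$ be the weight of a minimum spanning tree of $S\cup\{o\}$. In both models $\mst(S)\le2\rho(S)$. We write $B(u,t)$ for the closed ball of radius $t$ around $u$.

\subsection{Problem Definition}

Given a budget $\bgt>0$, let $\OPT=\max\{f(S):\rho(S)\le\bgt\}$. We delete all items with $\rho(\{v\})>\bgt$ and put
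\[
\Lambda=\max\{2,\ \rho(\Omega)/\bgt\}\le\max\{2,n\}.
\]
For $0<\theta\le1$, an $[\alpha,1+\theta]$-\emph{bicriterion approximation} is a set of value at least $\alpha\,\OPT$, together with a route for it of cost at most $(1+\theta)\bgt$.

\subsection{Hierarchies and Fractional Routes}

Let $(V,d)$ be any finite metric and let $o\in W\subseteq V$. A \emph{hierarchy} $\cH$ for $W$ is a rooted tree whose leaves are the points of $W$. Every node $N$ carries a walk in $V$, of length $c(N)$. The walk of the root starts at $o$. Every other walk starts on the walk of the parent, and the walk of a leaf $v$ ends at $v$. The \emph{height} is the largest number of nodes on a root-to-leaf path. Let $V_N$ be the set of leaves below $N$, and put
\[
c_\cH(S)=\sum_{N:\,V_N\cap S\ne\emptyset}c(N).
\]
Gluing disjoint copies of the walks gives a weighted tree whose distances dominate $d$. It connects $S$ to $o$ with length at most $c_\cH(S)$. We may assume that distinct points have positive distance, since coincident points can be merged and then restored as leaves of cost zero.

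A \emph{fractional route} is a vector $x\ge0$ indexed by the pairs of $V$, with length $|x|=\sum_{uv}x_{uv}d(u,v)$. Let $\delta(U)$ be the set of pairs with exactly one end in $U$. Define
\[
p(A)=p_x(A)=\min\bigl(\{1\}\cup\{x(\delta(U)):A\subseteq U\subseteq V\setminus\{o\}\}\bigr).
\]
This is a truncated minimum-cut function, so it is monotone and submodular in $A$, with $p(\emptyset)=0$. It is nondecreasing and concave in $x$. One may think of $p(A)$ as the chance that a random route meets $A$.

The \emph{mass} of a point is $\mu(u)=\sum_vx_{uv}d(u,v)$, so $\mu(V)=2|x|$. If $d(u,o)>r$, then
\begin{equation}\label{eq:mass}
\mu(B(u,r))\ \ge\ \int_{r/2}^{r}x(\delta(B(u,t)))\,dt\ \ge\ \frac r2\,p(B(u,r/2)).
\end{equation}
The first inequality holds because a pair $vw$ is cut for a set of radii of measure at most $d(v,w)$, and only if it has an end in $B(u,r)$.

\section{Our Algorithm}\label{sec:algo}

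The algorithm has two stages. Stage-1 ignores $f$ and builds shallow hierarchies in which every feasible set is cheap on average. Stage-2 runs a greedy procedure on them.

The idea of Stage-1 is as follows. If $p(\{v\})\ge2^{-L}$, then $p(B(v,r))$ doubles at most $L$ times as $r$ grows. Over a long range of radii with no doubling, fixed paths can carry all demands across the whole range at once. Only $O(L)$ other scales remain for each point. At such a scale, a ball with large mass can pay for a shared center. A ball with small mass can be partitioned at random, at a price bounded by the growth of $p$.

\subsection{Algorithm Description}

\subsubsection{Stage-1: Building a Hierarchy}

The procedure $\Build(x,W,L)$ takes a fractional route $x$, an integer $L\ge1$, and a set $W\ni o$ with $p(\{v\})\ge2^{-L}$ for all $v\in W$. The case $W=\{o\}$ is trivial. Otherwise all points of $W$ have positive mass, and we delete the points of mass zero. A \emph{scale} is a number $2^i$ with $i\in\mathbb{Z}$. Ties are broken in a fixed way.

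\textbf{Stations}. For $0\le j\le L$, let
\[
R_j(u)=\min\{t\ge0:p(B(u,t))\ge2^{-j}\}.
\]
Each $R_j$ is $1$-Lipschitz. We have $d(u,o)\ge R_0(u)\ge\dots\ge R_L(u)$, and $R_L=0$ on $W$. Start with $C_j=\{o\}$, scan $V$ in nondecreasing order of $R_j$, and add $u$ to $C_j$ if $d(u,C_j)>4R_j(u)$. The points of $C_j$ are the \emph{stations} of level $j$. Let $T_j$ be a tour of $C_j$ from $o$ of length at most $2\,\mst(C_j)$.

\textbf{Segments}. For $j\ge1$, list the stations of level $j$ with $R_{j-1}>0$ in the order of $T_j$. Let $y$ be the first one, and let $\sigma$ be the scale with $40\sigma\le R_{j-1}(y)<80\sigma$. The listed stations that follow $y$ within distance $\sigma$ along $T_j$, together with $y$, form a \emph{segment} with head $y$ and scale $\sigma$. Remove them from the list and repeat.

\textbf{Hubs}. A point $u$ is \emph{$r$-thick} if
\begin{equation}\label{eq:thick}
\mu(B(u,r))\ge\frac r4\,p(B(u,10r)).
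\end{equation}
For each scale $r$, let $Z_r$ be a maximal set of $r$-thick points with pairwise distances greater than $2r$. A \emph{hub} is a pair $(z,r)$ with $z\in Z_r$. Any pair $(a,r)$, with $a\in V$ and $r$ a scale or zero, is called
\begin{itemize}
\item \emph{flat} if no $R_j(a)$ lies in $(20r,10^4r]$;
\item \emph{docked} if it is not flat and $d(a,Z_{2r})\le10r$;
\item \emph{open} otherwise.
\end{itemize}

\textbf{Trails}. This is the only random step. Order $V$ by sampling without replacement in proportion to $\mu$. Independently, choose $t_r$ uniformly from $[r/4,r/2]$ for each scale $r$. Let $\ell_r(u)$ be the first point of $B(u,t_r)$ in the order. The \emph{trail} $\kappa_r(u)$ is the sequence
\[
(\ell_r(u),r),\ (\ell_{2r}(u),2r),\ (\ell_{4r}(u),4r),\ \dots
\]
up to and including its first pair that is not open. It is finite because all pairs of large scale are flat. Equal sequences are the same trail.

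\textbf{Parents}. The nodes are a root, which carries $T_0$, the leaves, the segments, the hubs and the trails. A leaf $v$ is \emph{located} at $(v,0)$, a hub at itself, and a trail at its first pair. The parent of a node located at $(a,r)$ is chosen as follows.
\begin{enumerate}
\item[(P1)] If $(a,r)$ is flat, let $j$ be least with $R_j(a)\le20r$, and let $y'$ be the station of level $j$ nearest to $a$. The parent is the root if $j=0$, and otherwise the segment of level $j$ containing $y'$.
\item[(P2)] If $(a,r)$ is docked, the parent is the hub of scale $2r$ nearest to $a$.
\item[(P3)] If $(a,r)$ is open and the node is a hub, the parent is $\kappa_{2r}(a)$. If it is open and the node is a trail, the parent is that trail with its first pair deleted.
\end{enumerate}
The walk of the node is a single step to $a$, from $y'$ in (P1) and from the location of the parent otherwise. Its length is at most $80r$, $10r$ and $3r/2$ in the three cases.

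The parent of a segment with head $y$ and scale $\sigma$ is the hub of scale $\sigma$ nearest to $y$. Its walk goes from that hub to $y$ and then along the segment. We \emph{keep} only the leaves and their ancestors.

Stage-1 calls $\Build$ repeatedly and adjusts $x$ by gradient steps. This loop is given in the proof of Theorem~\ref{thm:embed}.

\subsubsection{Stage-2: Maximization on a Hierarchy}

Let $\lambda>0$ be a price per unit of length. Algorithm~\ref{alg:grow} receives a node $N$ and the set $X$ of items tentatively held by its ancestors. It returns a set $A_N\subseteq V_N$ and a profit $\pi(N)$.

\begin{algorithm}[h]
\caption{$\Grow(N,X)$}\label{alg:grow}
\DontPrintSemicolon
$A_N\leftarrow\emptyset$\;
\If{$N$ \emph{is a leaf} $v\neq o$ \emph{and} $f(\{v\}\mid X)>0$}{
with probability $1/2$, set $A_N\leftarrow\{v\}$\;}
\For{\emph{each child} $M$ \emph{of} $N$}{
$(A_M,\pi(M))\leftarrow\Grow(M,X\cup A_N)$\;
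\lIf{$\pi(M)>0$}{accept $M$ and set $A_N\leftarrow A_N\cup A_M$}}
$g(N)\leftarrow f(A_N\mid X)$\;
$\pi(N)\leftarrow g(N)-\lambda c(N)+\sum_{M\text{ accepted child of }N}\pi(M)$\;
\Return $(A_N,\pi(N))$\;
\end{algorithm}

A \emph{trial} picks a random hierarchy from Stage-1 and calls $\Grow(\mathrm{root},\emptyset)$. Let $A$ be the returned set. Let $\cA$ be the subtree reached from the root through accepted nodes, and $c(\cA)$ its total length. Doubling its walks gives a tour of $A$ of length at most $2c(\cA)$. Cut this tour greedily into maximal runs of consecutive items, each of length at most $\theta\bgt$. If $A=\emptyset$, there is one empty run. The algorithm returns the best run over all trials, or the empty set if that is better. The prices and the number of trials are fixed in the proof of Theorem~\ref{thm:main}.

\subsection{Theoretical Performance}

We first analyze $\Build$.

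\begin{lemma}\label{lem:stations}
We have $\mst(C_j)\le8\cdot2^j|x|$. The scales of the segments of level $j$ sum to at most $16\cdot2^j|x|$.
\end{lemma}
\begin{proof}
Distinct stations $y,y'$ satisfy $d(y,y')>4\max\{R_j(y),R_j(y')\}$. For $t>0$, join stations at distance at most $t$, and consider the components that do not contain $o$. By Kruskal's algorithm, the integral of their number over $t$ is $\mst(C_j)$.

Call such a component \emph{good} if it has a station $y$ with $R_j(y)\le t/2$. Any other is a singleton $\{y\}$ with $t<2R_j(y)$, and this singleton is a good component for all $t\in[2R_j(y),4R_j(y)]$. So good components account for at least half of the integral.

For a good component $Q$, let $U_Q=\{u:d(u,Q)\le t/2\}$. This set avoids $o$ and contains some $B(y,R_j(y))$, so $x(\delta(U_Q))\ge2^{-j}$. Suppose $u\in U_Q$ and $v\notin U_Q$. Then $Q$ contains the station nearest to $u$, and
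\[
d(u,C_j)\le t/2<d(u,C_j)+d(u,v).
\]
Counting both orientations, the pair $uv$ contributes at most $4x_{uv}d(u,v)$ to $\int\sum_Qx(\delta(U_Q))\,dt$. This proves the first claim.

After a head $y$ of scale $\sigma$, the tour $T_j$ travels more than $\sigma$ before it reaches the next head or ends at $o$. For the last head, this follows from $d(y,o)\ge R_{j-1}(y)>\sigma$. The second claim follows.
\end{proof}

\begin{lemma}\label{lem:local}
The parent rules are well defined along the path from any leaf $v$, and the scales of the located nodes on this path strictly increase. Moreover:
\begin{enumerate}
\item[(a)] A node on the path located at $(a,r)$ has $d(v,a)\le10r$.
\item[(b)] A segment on the path with level $j$, head $y$ and scale $\sigma$ has $d(v,y)\le2\sigma$. Its parent $(z,\sigma)$ has $d(y,z)\le4\sigma$ and $R_{j-1}(z)\in[36\sigma,84\sigma]$.
\end{enumerate}
\end{lemma}
\begin{proof}
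We use induction along the path. Claim (a) holds at the leaf, and (P2) preserves it. A trail on the path equals $\kappa_r(z)$, where $(z,r')$ is the last hub before it and $r'\le r/2$. Its location is within $10r'+r/2\le10r$ of $v$.

Now consider (P1) at $(a,r)$. The index $j$ exists because $R_L(a)\le d(a,v)\le10r$, and $d(a,y')\le4R_j(a)\le80r$. Suppose $j\ge1$. Flatness and the choice of $j$ give $R_{j-1}(a)>10^4r$. Hence $R_{j-1}(y')>0$, so $y'$ lies in a segment, say with head $y$ and scale $\sigma$. Then
\[
10^4r<R_{j-1}(a)\le R_{j-1}(y)+\sigma+80r<81\sigma+80r,
\]
so $90r<\sigma$. Both $a$ and $v$ are therefore within $2\sigma$ of $y$.

It follows that $R_j(a)\le\sigma/2$ and $d(a,o)\ge R_{j-1}(a)\ge38\sigma$. Thus
\[
p(B(a,10\sigma))<2^{1-j}\le2p(B(a,\sigma/2)),
\]
and $a$ is $\sigma$-thick by~\eqref{eq:mass}. Maximality of $Z_\sigma$ gives $d(a,Z_\sigma)\le2\sigma$, so $d(y,z)\le4\sigma$. This proves (b), and also (a) for the hub $(z,\sigma)$.
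\end{proof}

\begin{lemma}\label{lem:hubs}
For every outcome of the random choices, the kept nodes form a hierarchy of height $O(L)$, and
\begin{equation}\label{eq:hubs}
\sum_{\text{kept hubs }(z,r)}r\,p(B(z,10r))=O(L)\,|x|.
\end{equation}
\end{lemma}
\begin{proof}
Call a scale $r$ \emph{critical} for a point $w$ if some $R_j(w)$ lies in $(r,2^{13}r]$. Each point has at most $13(L+1)$ critical scales.

Consider a hub or trail located at $(a,r)$ on the path from a leaf $v$. We claim that $r$ is critical for $v$ and for every $w\in B(a,r)$. If the preceding node is a segment, this follows from Lemma~\ref{lem:local}(b). Otherwise the preceding node is located at a pair $(a',r/2)$ that is not flat, so some $R_j(a')$ lies in $(10r,5000r]$. Both $v$ and $w$ are within $6r$ of $a'$, and the claim follows.

So a path has at most $13(L+1)$ hubs and trails. Every segment is followed by a hub, and hence the path reaches the root after $O(L)$ nodes.

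By~\eqref{eq:thick}, each term of~\eqref{eq:hubs} is at most $4\mu(B(z,r))$. These balls are disjoint within each scale, and a point lies in one only at its critical scales. The sum is at most $52(L+1)\mu(V)$.
\end{proof}

It remains to pay for the trails. Call $u$ \emph{$r$-thin} if $d(u,Z_r)>2r$ and $d(u,o)>r$. This property is deterministic, and an $r$-thin point is not $r$-thick. An open pair $(a,r/2)$ has $d(a,Z_r)>5r$ and $d(a,o)>10r$. Therefore
\begin{equation}\label{eq:open}
(a,r/2)\text{ is open}\quad\Longrightarrow\quad
\text{every point of }B(a,3r)\text{ is $r$-thin}.
\end{equation}
Define
\[
\Delta_r(w)=\log\frac{p(B(w,16r))}{p(B(w,r/32))}\quad\text{if }d(w,W)\le r/32,
\]
and $\Delta_r(w)=0$ otherwise. The values of $p$ that occur here lie in $[2^{-L},1]$, and the two radii differ by a factor $2^9$. Telescoping gives
\begin{equation}\label{eq:tele}
\sum_r\Delta_r(w)\le9L\qquad\text{for every }w\in V.
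\end{equation}

\begin{lemma}\label{lem:sep}
Let $u$ be $r$-thin, and let $w$ satisfy $d(w,u)\le r/32$ and $d(w,W)\le r/32$. Then, for every $v$,
\[
\Pr[\ell_r(u)\ne\ell_r(v)]\le32\,\Delta_r(w)\,d(u,v)/r .
\]
\end{lemma}
\begin{proof}
Put $\eta=d(u,v)$, $\Delta=\Delta_r(w)$ and $m(t)=\mu(B(u,t))$. Suppose first that $\eta\le r/8$, and condition on $t_r=t$. The labels agree if the first point of $B(u,t+\eta)$ lies in $B(u,t-\eta)$. So they differ with probability at most
\[
1-\frac{m(t-\eta)}{m(t+\eta)}\le\ln m(t+\eta)-\ln m(t-\eta).
\]
Averaging over $t\in[r/4,r/2]$ gives
\[
\Pr[\ell_r(u)\ne\ell_r(v)]\le\frac{8\eta}r\Bigl(1+\ln\frac{m(r)}{m(r/8)}\Bigr).
\]
This bound is trivial for $\eta>r/8$, so it always holds.

By inclusion of balls, $p(B(u,10r))\le2^\Delta p(B(u,r/16))$. Since $u$ is not thick, $m(r)<\frac r4p(B(u,10r))$. Comparing this with~\eqref{eq:mass} at radius $r$ gives $\Delta>1$. Comparing it with~\eqref{eq:mass} at radius $r/8$ gives $m(r)/m(r/8)\le4\cdot2^\Delta$. Finally, $1+\ln(4\cdot2^\Delta)\le4\Delta$.
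\end{proof}

\begin{theorem}\label{thm:frac}
If $p(\{v\})\ge2^{-L}$ for all $v\in W$, then $\Build(x,W,L)$ returns a hierarchy for $W$ of height $O(L)$ with
\[
\E\sum_Nc(N)\,p(V_N)=O(L)\,|x|.
\]
\end{theorem}
\begin{proof}
Leaves cost nothing, and the root costs at most $16|x|$. By Lemma~\ref{lem:local}(b), a kept segment of level $j$ and scale $\sigma$ has $c(N)\le5\sigma$ and $p(V_N)<2^{1-j}$. By Lemma~\ref{lem:stations}, the segments contribute at most $160|x|$ per level. The hubs contribute $O(L)|x|$ by Lemma~\ref{lem:local}(a) and~\eqref{eq:hubs}. It suffices to bound $\E\sum_Nr_N\,p(V_N)$ over the kept trails $N$, where $r_N$ is the scale at which $N$ is located.

For a kept trail $N$ of scale $r$, let
\[
U_N=\{u\in V:\kappa_r(u)=N,\ d(u,W)\le t_r/16\}.
\]
These sets are disjoint within each scale. A child of $N$ is located at an open pair $(a,r/2)$, and $U_N\subseteq B(a,3r)$. By~\eqref{eq:open}, all points of $U_N$ are $r$-thin. In particular, $o\notin U_N$.

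Say that a kept hub $\zeta=(z,r')$ \emph{feeds} $N$ if $N$ is an ancestor of $\zeta$ and only trails lie between them. Then $N=\kappa_r(z)$. For every hub, put $W_\zeta=W\cap B(z,10r')$. Order $W_\zeta$ in a fixed way, and let $\beta_\zeta(v)\ge0$ be the marginal value of $v$, under $p$, with respect to its predecessors. Then $\beta_\zeta(W_\zeta)=p(W_\zeta)$, and $\beta_\zeta(Y)\le p(Y)$ for $Y\subseteq W_\zeta$. The sets $W_\zeta$ of the hubs that feed $N$ cover $V_N$. Submodularity of $p$ gives
\begin{align}
p(V_N)&\le p(U_N)+\sum_{\zeta\text{ feeds }N}
\bigl(p(W_\zeta)-p(W_\zeta\cap U_N)\bigr)\notag\\
&\le x(\delta(U_N))+\sum_{\zeta\text{ feeds }N}\beta_\zeta(W_\zeta\setminus U_N).
\label{eq:split}
\end{align}
We multiply by $r_N$, sum over $N$, and treat the two terms separately.

\emph{The first term.} Fix an ordered pair $(u,v)$. It contributes $rx_{uv}$ at scale $r$ if $u\in U_N$ and $v\notin U_N$ for some $N$ of that scale. This can happen in two ways.

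The first is that $d(u,W)\le t_r/16<d(v,W)$. The threshold $t_r/16$ has density $64/r$ on $[r/64,r/32]$, and these intervals have disjoint interiors. The expected contribution over all scales is at most $64x_{uv}d(u,v)$.

The second is that $\kappa_r(u)\ne\kappa_r(v)$. Then $\ell_s(u)\ne\ell_s(v)$ for some scale $s\ge r$ that occurs in $\kappa_r(u)$. The point $u$ is $s$-thin: this was shown above for $s=r$, and follows from~\eqref{eq:open} for $s>r$. Also $d(u,W)\le s/32$. Charge the contribution to $s$. The scales $r\le s$ sum to $2s$, so Lemma~\ref{lem:sep} with $w=u$ bounds the expected total by
\[
\sum_s64\,x_{uv}d(u,v)\,\Delta_s(u)\le576L\,x_{uv}d(u,v).
\]
Summing over ordered pairs gives $O(L)|x|$.

\emph{The second term.} Fix a hub $\zeta=(z,r')$ and $v\in W_\zeta$. Since $v\in W$, they contribute $r\beta_\zeta(v)$ at scale $r$ only if $\zeta$ feeds $\kappa_r(z)$ and $\kappa_r(v)\ne\kappa_r(z)$. As before, charge this to a scale $s\ge r$ that occurs in $\kappa_r(z)$ and has $\ell_s(v)\ne\ell_s(z)$. The charge to $s$ is at most $2s\beta_\zeta(v)$. The charges to scales $s\le256r'$, summed over $v$, are $O(r')\,p(W_\zeta)$. Their total over the kept hubs is $O(L)|x|$ by~\eqref{eq:hubs}.

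Now let $s\ge512r'$. If $s$ is charged, then $(z,r')$ and all pairs $(\ell_{s'}(z),s')$ with $r'<s'<s$ are open. By~\eqref{eq:open}, $\zeta$ belongs to the deterministic family
\[
F_s=\{(z,r')\text{ a hub}:\ 512r'\le s,\ W_{(z,r')}\neq\emptyset,\
z\text{ is $s'$-thin for all scales }r'<s'\le s\}.
\]
For such a hub, every $w\in B(z,r')$ is within $11r'\le s/32$ of both $z$ and $W$. Apply Lemma~\ref{lem:sep} with $u=z$, and then~\eqref{eq:thick}. The expected charge of $\zeta$ to $s$ is at most
\[
640\,r'p(W_\zeta)\min_{w\in B(z,r')}\Delta_s(w)
\le2560\sum_{w\in B(z,r')}\mu(w)\Delta_s(w).
\]
The balls $B(z,r')$ of the hubs in $F_s$ are pairwise disjoint. For hubs of equal scale this holds by construction. For hubs $(z,r')$ and $(z'',r'')$ with $r'<r''$, the point $z$ is $r''$-thin, so $d(z,z'')>2r''$. The remaining expected charges therefore total at most $2560\sum_w\mu(w)\sum_s\Delta_s(w)$. By~\eqref{eq:tele}, this is $O(L)|x|$.
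\end{proof}

Theorem~\ref{thm:frac} serves one known fractional route. The next theorem serves all routes at once.

\begin{theorem}\label{thm:embed}
Given a finite metric $(V,d)$, a depot $o$ and $0<\varepsilon\le1/2$, one can compute a list of hierarchies for $V$, each of height $O(\log(1/\varepsilon))$, in expected time polynomial in the input size and $1/\varepsilon$. A uniformly random member $\cH$ of the list satisfies
\[
\E\,c_\cH(S)\le O(\log(1/\varepsilon))\,\mst(S)+\varepsilon\,\mst(V)
\qquad\text{for every }S\subseteq V.
\]
\end{theorem}
\begin{proof}
Let $K\ge1$ be a constant such that the expectation in Theorem~\ref{thm:frac} is at most $KL|x|/2$. Let $L\ge1$ be least with $KL2^{-L}\le\varepsilon/2$. Then $L=O(\log(1/\varepsilon))$. Let $\chi$ be the incidence vector of a minimum spanning tree of $V$.

Start with $x_1=0$. In round $i$, put $\bar x=x_i+2^{-L}\chi$, so that $p_{\bar x}(\{v\})\ge2^{-L}$ for all $v$. Repeat $\Build(\bar x,V,L)$ until its output $\cH_i$ has $\sum_Nc(N)p_{\bar x}(V_N)\le KL|\bar x|$. By Markov's inequality, this takes at most two attempts in expectation. Define the concave function
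\[
\Phi_i(x)=\sum_{N\in\cH_i}c(N)\,p_x(V_N)-KL|x|.
\]
Then $\Phi_i(x_i)\le KL2^{-L}\mst(V)\le\varepsilon\,\mst(V)/2$. Obtain $x_{i+1}$ by a supergradient step for $\Phi_i$, projected onto the unit cube. Minimum cuts provide the supergradient.

We use the regret bound for online gradient ascent~\cite{Zin}. On a convex set of diameter $D_0$, with supergradients of norm at most $G$, and with step size $D_0/(G\sqrt T)$, every $x$ in the set satisfies
\[
\frac1T\sum_{i=1}^T\Phi_i(x)\le\frac1T\sum_{i=1}^T\Phi_i(x_i)+\frac{D_0G}{\sqrt T}.
\]
Here $D_0\le|V|$. Every distance is at most $\mst(V)$, and
\[
\sum_{N\in\cH_i}c(N)\le2^LKL|\bar x|\le2^LKL|V|^2\mst(V).
\]
Hence $G/\mst(V)$ is polynomial in $|V|$ and $1/\varepsilon$. After polynomially many rounds, the right side is at most $\varepsilon\,\mst(V)$.

Take $x$ to be the incidence vector of a minimum spanning tree of $S\cup\{o\}$. Then $p_x(V_N)=1$ whenever $V_N$ meets $S$. So the average of $c_{\cH_i}(S)$ is at most $KL\,\mst(S)+\varepsilon\,\mst(V)$.
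\end{proof}

The factor $\log(1/\varepsilon)$ is optimal. A random hierarchy fixes a path from every point to $o$ before $S$ is known. On some unweighted graphs, every such randomized scheme loses $\Omega(\log|V|)$~\cite{BCK}. For $\varepsilon=1/|V|$, the additive term on these graphs is less than one.

We now turn to Stage-2.

\begin{theorem}\label{thm:grow}
On a hierarchy $\cH$ of height at most $h$, the output of $\Grow$ satisfies, for every nonempty $O\subseteq\Omega$,
\[
\E[\,h f(A)-\lambda c(\cA)\,]\ge f(O)/4-\lambda c_\cH(O).
\]
\end{theorem}
\begin{proof}
Let $X_v$ be the set passed to the leaf $v$. Leaves have $g(v)\ge0$, and telescoping gives $g(N)=\sum_{v\in A_N}g(v)$ for every node. Let $\cO$ be the subtree of nodes $N$ with $V_N\cap O\ne\emptyset$, and put $\Gamma=\sum_{N\in\cO}g(N)$.

By the recurrence for $\pi$, the subtree $\cA$ maximizes $\sum(g(N)-\lambda c(N))$ among all subtrees containing the root. At each depth, the sets $A_N$ with $N\in\cA$ are disjoint subsets of $A$. Therefore
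\begin{equation}\label{eq:profit}
\Gamma-\lambda c_\cH(O)\le h\,(f(A)-f(\emptyset))-\lambda c(\cA).
\end{equation}

Let $Z=\bigcup_{N\in\cO}A_N$. The set $X_v$ consists of items examined before $v$, and lies in the union of the sets $A_M$ over the ancestors $M$ of $v$. Hence $X_v\subseteq Z$ for $v\in O$. The same holds for $v\in A_N$ with $N\in\cO$: every ancestor $M$ of $v$ below $N$ was accepted and has $A_M\subseteq A_N$, and the other ancestors are in $\cO$. Adding the items of $Z$ in the order of examination, submodularity gives
\[
f(O\cup Z)\le f(\emptyset)+\sum_{v\in Z}g(v)
+\sum_{v\in O\setminus Z}\max\{0,f(\{v\}\mid X_v)\}.
\]
The first sum is at most $\Gamma$. An item $v\in O$ lies in $Z$ exactly when its leaf returns it. The coin at that leaf is fair and independent of $X_v$, so the second sum has expectation $\E\sum_{v\in O}g(v)\le\E\Gamma$.

Each item lies in $Z$ with probability at most $1/2$. By~\eqref{eq:sample}, $f(O)/2\le f(\emptyset)+2\,\E\Gamma$. Combining this with~\eqref{eq:profit}, $h\ge1$ and $f(\emptyset)\ge0$ proves the theorem.
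\end{proof}

\begin{theorem}\label{thm:main}
For every nonnegative submodular $f$ and every $0<\theta\le1$, in both the tour model and the tree model, the algorithm returns an
\[
\bigl[\,\Omega(\theta/\log^2\Lambda),\ 1+\theta\,\bigr]
\]
-bicriterion approximation with probability at least $1-e^{-n}$. The bound on the cost always holds, and the implied constant is absolute.
\end{theorem}
\begin{proof}
In the tour model, every item is within $\bgt/2$ of $o$, and we join both ends of a run to $o$. In the tree model, every item is within $\bgt$ of $o$, and we join one end. In both cases the cost is at most $(1+\theta)\bgt$.

Let $O$ be optimal. We may assume $O\ne\emptyset$ and $\OPT>0$. Apply Theorem~\ref{thm:embed} with $\varepsilon=1/\Lambda$. Since $\mst(O)\le2\bgt$ and $\mst(V)\le2\Lambda\bgt$, the hierarchies have height at most $h$ and satisfy $\E\,c_\cH(O)\le D\bgt$, for known numbers $1\le h,D=O(\log\Lambda)$.

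Let $f_1$ be the largest value of a set with at most one item. Then $f_1\le\OPT\le nf_1$. We run $16hn^2$ trials for each price $\lambda=2^if_1/(8D\bgt)$ with $0\le i\le\log n$. One of these prices satisfies
\[
\OPT/16\le\lambda D\bgt\le\OPT/8.
\]
Consider a trial at this price. The number $\nu$ of runs is at most $1+2c(\cA)/(\theta\bgt)$. Put $\tau=\lambda\theta\bgt/(2h)$. By Theorem~\ref{thm:grow},
\[
\E[f(A)-\tau\nu]\ge\frac1h\Bigl(\frac{\OPT}4-\lambda D\bgt-\frac{\lambda\theta\bgt}2\Bigr)
\ge\frac{\OPT}{16h}.
\]
We always have $f(A)\le n\,\OPT$. Hence $f(A)\ge\tau\nu$ with probability at least $1/(16hn)$. In that event, subadditivity gives a run of value at least $\tau\ge\theta\,\OPT/(32Dh)$. All trials fail with probability at most $e^{-n}$.
\end{proof}

\subsection{Asymptotic Time Complexity}

\textbf{Stage-1}. The radii $R_j(u)$ require $O(|V|^2)$ minimum-cut computations. A hierarchy has $O(|V|L)$ nodes and is generated upwards from its leaves. Hubs and labels are computed only at the scales requested along the way. So $\Build$ runs in polynomial time, whatever the spread of the distances. Since $1/\varepsilon=\Lambda\le\max\{2,n\}$, Stage-1 takes expected polynomial time. It makes no value queries and can be reused when the objective changes.

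\textbf{Stage-2}. A trial visits each node once and makes $O(nh)$ value queries. There are $O(hn^2\log n)$ trials. We have not tried to reduce these polynomials.

\subsection{Remark about the Over-budget}

An over-budget was introduced in~\cite{ZLWS} because route costs are hard to evaluate. For a ratio independent of $n$, it is needed even when they are easy to evaluate.

\begin{theorem}\label{thm:lower}
Fix $\Lambda_0\ge2$ and $0<\theta\le1$. Consider a randomized algorithm that makes polynomially many value queries and returns a set of cost at most $(1+\theta)\bgt$. Its worst-case expected ratio on instances with $\Lambda\le\Lambda_0$ is $O(1/\log(\Lambda_0/\theta))$, with an absolute implied constant. This holds even if $f$ is monotone and the graph is a tree.
\end{theorem}
\begin{proof}
We use the tree model; for tours, double the budget. Put $H=\lfloor\log(\Lambda_0/\theta)\rfloor-1$. We may assume $H\ge2$. Take a complete $2b$-ary tree of depth $H$, in which the edges entering depth $i$ have length $b^{-i}$. Its $n=(2b)^H$ leaves are the items. Join its top to $o$ by an edge of length $(1/\theta-1)H$, and set $\bgt=H/\theta$. Then $\rho(\Omega)\le\bgt+2^{H+1}\le\Lambda_0\bgt$. A set of cost at most $(1+\theta)\bgt$ uses length at most $2H$ below the top.

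At each internal node, pair the children and mark one child of each pair, uniformly and independently. Let $\varphi(z)=z-z^2/4$, and on $[0,1]^2$ let
\[
\psi(a,a')=\varphi(a+a')+\tfrac14\max\{0,|a-a'|-1/H\}^2 .
\]
We have $\partial_a\psi=1-(a+a')/2+\xi(a-a')/2$, where $\xi$ is nondecreasing and $1$-Lipschitz with $\xi(0)=0$. So both partial derivatives of $\psi$ are nonincreasing in both arguments. They vanish at $(1,1)$, and hence are nonnegative. Also $\psi(0,0)=0$ and $\psi(1,1)=1$.

The value of $S$ at a leaf is its indicator of membership in $S$. At an internal node it is $\psi(a,a')$, where $a$ and $a'$ are the average values of the marked and the unmarked children. Let $f(S)$ be the value at the top. Each item affects only one argument of $\psi$, so induction shows that $f$ is monotone and submodular. The leaves reached through marked children form a set of cost $\bgt$. Since $\psi(a,0)\ge a-1/(2H)$, we have $\OPT\ge1/2$.

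Define $f^0$ in the same way with $\varphi(a+a')$ in place of $\psi$. It is monotone, submodular and independent of the marks. For a fixed $S$, we have $f(S)=f^0(S)$ unless $|a-a'|>1/H$ at some node in the evaluation of $f^0$. By Hoeffding's inequality, this has probability at most $2n\exp(-b/(2H^2))$. As $b\to\infty$, the algorithm therefore has, with probability $1-o(1)$, the same query answers, output and output value under $f$ and $f^0$.

It remains to bound $f^0(S)$ for a nonempty output $S$. Let $b^im_i$ be the number of nodes at depth $i$ with a descendant in $S$, so that $\sum_{i=1}^Hm_i\le2H$. Let $b^iY_i$ be the sum of the values at depth $i$. The Cauchy--Schwarz inequality gives $0<Y_i\le Y_{i+1}-Y_{i+1}^2/(4m_i)$. Hence $1/Y_i\ge1/Y_{i+1}+1/(4m_i)$. Since $Y_H=m_H$,
\[
\frac1{f^0(S)}=\frac1{Y_0}\ge\frac14\sum_{i=1}^H\frac1{m_i}\ge\frac H8 .
\]
For some marking, the expected ratio is thus at most $16/H+o(1)$.
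\end{proof}

Letting $\theta\to0$ shows that an algorithm with no over-budget has no constant ratio, even for $\Lambda=2$.

\section{Applications}\label{sec:apps}

\subsection{Case 1: Multicast to Replicated Data}

Suppose that each of $m$ data sets is stored at no more than $\gamma$ processors. The user wants a cheapest tree that reaches a copy of every data set. This is Group Steiner Tree with $m$ groups of size at most $\gamma$. Its cut relaxation minimizes the cost of $x\ge0$ subject to $x(\delta(U))\ge1$ for every set $U$ that contains a group and avoids $o$.

\begin{corollary}\label{cor:gst}
In every undirected graph, the cut relaxation of Group Steiner Tree has integrality gap $O(\log^2\gamma\log m)$. A solution within this factor can be found in randomized polynomial time.
\end{corollary}
\begin{proof}
View an optimal solution $x$ as a fractional route in the shortest-path metric. Put $L=\lceil\log(2\gamma)\rceil$ and $W=\{v:p(\{v\})\ge2^{-L}\}$. Every group $Q$ has $p(Q)=1$, so subadditivity gives $p(Q\cap W)\ge1/2$.

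Apply Theorem~\ref{thm:frac} and buy the walk of the root. Give the edge above each other node $N$ cost $c(N)$ and capacity $\min\{1,2p(V_N)\}$. If a set of edges separates the root from $Q\cap W$, the corresponding sets $V_N$ cover $Q\cap W$. Their capacities therefore sum to at least one.

We have a fractional solution on a tree, with expected cost $O(\log\gamma)|x|$ and groups of size at most $\gamma$. Garg, Konjevod and Ravi~\cite{GKR} round any such solution in randomized polynomial time with a loss of $O(\log\gamma\log m)$. The walks of the chosen nodes connect every group to $o$.
\end{proof}

For example, take $\gamma=\log^2m$ and $n\ge m$. The earlier bounds in Section~\ref{sec:related} give $O(\log^2m)$ at best. Corollary~\ref{cor:gst} gives $O(\log m\,(\log\log m)^2)$.

\subsection{Case 2: A Fixed Visiting Order for a Robot}

In the a priori TSP, a robot fixes an order of all sites. Each day it visits a random set $S$ in that order. A constant ratio is possible when the sites are active independently~\cite{ST}, but arbitrary correlations can force a loss of $\Omega(\log n)$~\cite{GKSS}. That loss requires sites that are rarely active.

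\begin{corollary}
Let $0<q\le1/2$. In expected time polynomial in the input size and $1/q$, one can sample an order with the following property. For every distribution of $S$ in which each site is active with probability at least $q$, the expected tour length is $O(\log(1/q))$ times the expected length of an optimal tour of $S\cup\{o\}$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:embed} with $\varepsilon=q$, and take the depth-first order of the glued tree. The induced tour of $S$ has length at most $2c_\cH(S)$.

To bound the additive term, let $x$ be the expected incidence vector of a minimum spanning tree of $S\cup\{o\}$. Then $p(\{v\})\ge q$ for all $v$. For $j=\lceil\log(1/q)\rceil$, every point is a station of level $j$. Lemma~\ref{lem:stations} gives $q\,\mst(V)\le16\,\E\,\mst(S)$.
\end{proof}

\section{Conclusion}\label{sec:concl}

With a fixed over-budget, the loss in nonmonotone submodular maximization under routing constraints is polylogarithmic in the number of budgets needed to serve all items, whatever the number of items and the metric. The proof rests on a tree embedding with optimal distortion $O(\log(1/\varepsilon))$ and additive error $\varepsilon\,\mst(V)$.

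Two gaps remain. The loss lies between $\log\Lambda$ and $\log^2\Lambda$, because our algorithm pays separately for the distortion and for the height of the hierarchy. Its dependence on the over-budget lies between $\log(1/\theta)$ and $1/\theta$.

\begin{thebibliography}{99}\small
\bibitem{ABN} I. Abraham, Y. Bartal and O. Neiman. Advances in metric embedding theory. STOC, 2006.
\bibitem{BN} A. Belgi and Z. Nutov. Group Steiner tree and directed submodular orienteering. arXiv:2612.31745, 2026.
\bibitem{BCK} A. Bhalgat, D. Chakrabarty and S. Khanna. Optimal lower bounds for universal and differentially private Steiner trees and TSPs. APPROX, 2011.
\bibitem{BFNS} N. Buchbinder, M. Feldman, J. Naor and R. Schwartz. Submodular maximization with cardinality constraints. SODA, 2014.
\bibitem{CKR} G. C\u{a}linescu, H. Karloff and Y. Rabani. Approximation algorithms for the 0-extension problem. SODA, 2001.
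\bibitem{CZ} G. C\u{a}linescu and A. Zelikovsky. The polymatroid Steiner problems. J. Comb. Optim., 2005.
\bibitem{CCGGP} M. Charikar, C. Chekuri, A. Goel, S. Guha and S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.
\bibitem{CEK} C. Chekuri, G. Even and G. Kortsarz. A greedy approximation algorithm for the group Steiner problem. Discrete Appl. Math., 2006.
\bibitem{CP} C. Chekuri and M. P\'al. A recursive greedy algorithm for walks in directed graphs. FOCS, 2005.
\bibitem{FRT} J. Fakcharoenphol, S. Rao and K. Talwar. A tight bound on approximating arbitrary metrics by tree metrics. J. Comput. Syst. Sci., 2004.
\bibitem{FMV} U. Feige, V. Mirrokni and J. Vondr\'ak. Maximizing non-monotone submodular functions. SIAM J. Comput., 2011.
\bibitem{FHK} M. Feldman, C. Harshaw and A. Karbasi. Greed is good: near-optimal submodular maximization via greedy optimization. COLT, 2017.
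\bibitem{GKR} N. Garg, G. Konjevod and R. Ravi. A polylogarithmic approximation algorithm for the group Steiner tree problem. J. Algorithms, 2000.
\bibitem{GN} R. Ghuge and V. Nagarajan. Quasi-polynomial algorithms for submodular tree orienteering and other directed network design problems. SODA, 2020.
\bibitem{GW} M. Goemans and D. Williamson. A general approximation technique for constrained forest problems. SIAM J. Comput., 1995.
\bibitem{GKSS} I. Gorodezky, R. Kleinberg, D. Shmoys and G. Spencer. Improved lower bounds for the universal and a priori TSP. APPROX, 2010.
\bibitem{HY} M. Hajiaghayi and C. Yun. Tight approximation bounds for group Steiner tree and directed Steiner tree. arXiv:2612.22610, 2026.
\bibitem{HKKSW} E. Halperin, G. Kortsarz, R. Krauthgamer, A. Srinivasan and N. Wang. Integrality ratio for group Steiner trees and directed Steiner trees. SIAM J. Comput., 2007.
\bibitem{HK} E. Halperin and R. Krauthgamer. Polylogarithmic inapproximability. STOC, 2003.
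\bibitem{Roh} L. Rohwedder. Approximating submodular orienteering via rooted subgraph decomposition. arXiv:2611.03212, 2026.
\bibitem{RZ} L. Rohwedder and R. Zenklusen. Strong and compact policies for submodular Markov decision processes via LP-based submodular orienteering. arXiv:2609.15539, 2026.
\bibitem{ST} D. Shmoys and K. Talwar. A constant approximation algorithm for the a priori traveling salesman problem. IPCO, 2008.
\bibitem{STA} D. Shmoys, \'E. Tardos and K. Aardal. Approximation algorithms for facility location problems. STOC, 1997.
\bibitem{Sla} P. Slav\'{\i}k. The errand scheduling problem. Technical report, SUNY Buffalo, 1997.
\bibitem{ZLWS} H. Zhang, R. Li, Z. Wu and G. Sun. Nonmonontone submodular maximization under routing constraints. arXiv:2211.17131, 2022.
\bibitem{Zin} M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
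\end{thebibliography}

\end{document}
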